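# How Certain Counts Grow with the Statistics of a DL-Lite Knowledge Base

Claude

*Autonomous unpublished manuscript*

**Abstract.** Number restrictions let a DL-Lite knowledge base record statistics about objects that are missing from the data. We ask how the certain count of a conjunctive query grows with these statistics, when the query and the data are fixed and each number is a fixed power of a parameter $n$. A nonzero count always grows as $n^{\lambda+o(1)}$ for some real $\lambda$. For acyclic queries, we show that a linear program over the chase determines the count up to a polylogarithmic factor, and that $\lambda$ can be computed to any precision. Yet even for path queries, and without role inclusions or disjointness, $\lambda$ can be irrational. With two axioms, one assertion and three query atoms, the count is $\Theta(n^{3+\varphi})$, where $\varphi$ is the golden ratio. For larger ontologies and path queries in this fragment, $\lambda$ can be transcendental, and it is undecidable whether $\lambda$ is an integer.

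## 1 Introduction

A data source often reports how many objects of some kind exist without listing them. Calvanese et al. [2020a] proposed to store such statistics as number restrictions in a DL-Lite knowledge base (KB), and to answer a query with its *certain count*, the least number of matches that it has in any model. They studied the cost of computing this count when the data grows and the statistics are constants. We exchange these roles and ask how the count depends on the statistics.

Consider a KB about citations, with a parameter $n$:

> *There is a survey. A survey cites at least $n^2$ papers. A paper that is cited cites at least $n$ papers.*

We count the tuples $(x,y,z,y')$ in which $x$ cites $y$, and both $y$ and $y'$ cite $z$. If the $n^2$ surveyed papers cite one another evenly, there are about $n^5$ tuples. If they all cite the same $n$ classics, which cite one another, there are again about $n^5$. One may expect the minimum to be a polynomial too. It is in fact
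$$\Theta(n^{3+\varphi})=\Theta(n^{4.618\ldots}),\qquad \varphi=\tfrac{1+\sqrt5}{2}.$$
A model can save matches by reusing papers, but reuse creates co-citations. The best compromise for one generation of papers depends on the next two, and this leads to the Fibonacci recurrence.

This paper explains the example and shows how far the phenomenon goes. Let every number in the TBox be a fixed power of $n$, and call $\lambda$ the *growth exponent* if the certain count is $n^{\lambda+o(1)}$. Our main results are the following.

- For acyclic queries over $\textit{DL-Lite}_{core}^{\mathcal{HN}^-}$, the most expressive logic of Calvanese et al. [2020a], an infinite linear program gives the certain count up to a factor polylogarithmic in the numbers (Proposition 3). An estimate of this quality can be computed in polynomial time from the numbers in binary, when everything else is fixed. The exponent can be computed to any precision (Proposition 5).
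- For path queries, without role inclusions or disjointness, the growth exponents include, up to an integer, a discounted value of every integer weighted automaton (Proposition 9). Hence some exponents are transcendental, and comparing the exponent of a given query and KB with an integer is undecidable (Corollaries 10 and 11).

The constants in our bounds depend on the ABox, so we make no claim about data complexity.

## 2 Preliminaries and Problem Specification

Logarithms and entropies are in base 2, unless a base is shown.

**KBs, Models.** A *role* $R$ is a role name $P$ or its inverse $P^-$. A *basic concept* $B$ is a concept name $A$ or has the form $\exists R$. A KB $\mathcal K$ consists of an ABox, which is a finite set of assertions about individuals, and a finite TBox. In $\textit{DL-Lite}_{core}^{\mathcal{HN}^-}$, the TBox axioms have the forms
$$B\sqsubseteq A,\qquad B\sqsubseteq{\ge_m}R,\qquad B\sqsubseteq\neg B',\qquad R\sqsubseteq R',$$
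with $m\ge1$. The fragment $\textit{DL-Lite}_{pos}^{\mathcal N^-}$ has only the first two forms. An axiom $\alpha$ of the second form is *generating*, and $m_\alpha$ is its number. The *shape* of $\mathcal K$ consists of its ABox and its list of axioms with the numbers erased. Models are defined as usual, with standard names. All KBs are assumed to be satisfiable.

**Queries, Counts.** For a boolean conjunctive query (CQ) $q$, let $\#(q,\mathcal I)$ be the number of *matches* of $q$ in $\mathcal I$, i.e., of homomorphisms from its body to $\mathcal I$. The certain count $\mathsf{certCard}(q,\mathcal K)$ is the minimum of $\#(q,\mathcal I)$ over all models $\mathcal I$ of $\mathcal K$. We write $k$ for the number of variables of $q$.

A CQ is *acyclic* if its Gaifman graph on the variables is a forest without loops. It is *rooted* if each component has an atom with a constant. The *path query* of a word $R_1\cdots R_\ell$ of roles is $R_1(x_0,x_1),\dots,R_\ell(x_{\ell-1},x_\ell)$.

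We eliminate constants by replacing each occurrence of a constant $c$ with a fresh variable $x$, adding $A_c(x)$ to the query, and adding $A_c(c)$ to the ABox, for a fresh name $A_c$. This preserves acyclicity and the certain count.

**Skeleton.** The *skeleton* $\mathcal S$ of $\mathcal K$ is its oblivious chase with all numbers read as 1. It is obtained from the ABox by closing under the axioms $B\sqsubseteq A$ and $R\sqsubseteq R'$, and under the following rule: if a node $w$ is in $B$ and $\alpha=(B\sqsubseteq{\ge_m}R)$ is an axiom, then $w$ has a *child* $w\alpha$ with $R(w,w\alpha)$.

The skeleton depends only on the shape of $\mathcal K$, and it maps homomorphically to every model. Each role edge joins two individuals, or a node and one of its children. The roles between $w$ and $w\alpha$, the basic concepts of $w\alpha$, and the subtree rooted at $w\alpha$ depend only on $\alpha$.

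Taking $m_\alpha$ copies of each child $w\alpha$, recursively, gives a model that maps homomorphically to $\mathcal S$. So if $q$ has no match in $\mathcal S$, its certain count is 0 for all numbers. We assume from now on that $q$ has a match in $\mathcal S$.

**Growth Exponent.** A *scaled KB* is a family $\mathcal K_\bullet=(\mathcal K_n)_{n\ge2}$ of KBs of one shape, where $m_\alpha=n^{e_\alpha}$ for fixed integers $e_\alpha\ge0$. The *growth exponent* of $q$ over $\mathcal K_\bullet$ is
$$\lambda(q,\mathcal K_\bullet)=\lim_{n\to\infty}\log_n\mathsf{certCard}(q,\mathcal K_n).$$
Proposition 4 shows that the limit exists. The associated decision problem is:

> **Growth**
> **Input:** a scaled KB $\mathcal K_\bullet$, a CQ $q$, an integer $r$.
> **Decide:** $\lambda(q,\mathcal K_\bullet)\le r$.

## 3 Related Work

Count semantics is due to Kostylev and Reutter [2015]. Calvanese et al. [2020a] added number restrictions. They showed that, without role inclusions, the canonical model gives the certain count of rooted connected queries. Their later rewriting handles the numbers by arithmetic [Calvanese et al., 2020b]. Bienvenu et al. [2020] obtained complexity bounds for more general counting queries, and Manière and Przybyłko [2025] described the sets of counts that atomic queries take over the models of one KB. To our knowledge, the growth of the certain count in the numbers has not been studied.

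In database theory, statistics are mostly used for upper bounds on the size of a join [Atserias et al., 2013; Gottlob et al., 2012; Abo Khamis et al., 2017]. See Mengel and Romashchenko [2026] for recent results. Stoian et al. [2026] derive lower bounds from statistics of the given tables. In our setting, the constraints are recursive and force new objects to exist.

The closest technique is that of Kopparty and Rossman [2011]. They compute the homomorphism domination exponent of a chordal graph over a series-parallel graph by a finite min-max linear program, which has a rational value. Our program is an analogue of theirs on the skeleton, and Lemma 1 is their entropy argument adapted to KBs. Since the skeleton can be infinite, our upper bound must also fold it. For this we merge nodes with equal neighbourhoods, as Kostylev and Reutter [2015] and Bienvenu et al. [2020] do to shrink countermodels.

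Section 6 uses two classical devices: the conversion of integer matrices into positive matrices with constant row sums [Turakainen, 1969], and the encoding of Post's correspondence problem by matrix products [Paterson, 1970]. Discounted values that are approximable but undecidable to compare are known from probabilistic planning [Madani et al., 2003]. Our contribution there is to realize such values by counting one path query.

## 4 Bounds and Approximability

In this section KBs are in $\textit{DL-Lite}_{core}^{\mathcal{HN}^-}$, and $q$ is acyclic except in Proposition 4.

### 4.1 A Linear Program on the Skeleton

We think of a node $v$ of $\mathcal S$ as a block of $2^{s(v)}$ elements. For a child $v=w\alpha$, put $a(v)=\log m_\alpha$, and put $a=0$ on individuals. A *profile* is a real function $s$ on the nodes that is 0 on individuals and satisfies
$$a(v)\le s(v)\le s(w)+a(v)\qquad\text{for each child $v$ of a node $w$.}$$
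Put $b(v)=s(w)+a(v)-s(v)$. Intuitively, the edges from block $w$ to block $v$ have out-degree $2^{a(v)}$ and in-degree $2^{b(v)}$.

A step from $w$ down to its child $v$ has cost $\kappa(w,v)=a(v)$. The step back up has cost $\kappa(v,w)=b(v)$. A step between individuals has cost 0. In all cases,
$$s(w)+\kappa(w,w')=s(w')+\kappa(w',w),\qquad 0\le\kappa(w,w')\le s(w').\tag{1}$$

Choose a root in each component of $q$, and orient the Gaifman graph away from the roots. The *weight* of a match $\pi$ of $q$ in $\mathcal S$ is
$$\mathsf{wt}_s(\pi)=\sum_{x\text{ root}}s(\pi x)+\sum_{x\to y}\kappa(\pi x,\pi y).$$
By (1), the weight does not depend on the choice of roots, and
$$\max_x s(\pi x)\le\mathsf{wt}_s(\pi)\le\sum_x s(\pi x).\tag{2}$$
Finally, let
$$\|s\|=\sup_\pi\mathsf{wt}_s(\pi),\qquad\Lambda(q,\mathcal K)=\inf_s\|s\|.$$
Weights are affine in $s$, so $\Lambda$ is the value of a linear program, which is infinite in general.

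**Lemma 1.** *For every model $\mathcal I$ of $\mathcal K$ there is a profile $s$ with $\#(q,\mathcal I)\ge2^{\|s\|}$.*

*Proof.* For each axiom $\alpha=(B\sqsubseteq{\ge_m}R)$ and each $d\in B^{\mathcal I}$, fix a set of exactly $m$ $R$-successors of $d$. We define a random map $w\mapsto X_w$ from $\mathcal S$ to $\mathcal I$. Individuals go to themselves. Given $X_w$, the element $X_{w\alpha}$ is uniform in the set fixed for $\alpha$ and $X_w$. By induction on the construction of $\mathcal S$, this map is well defined and is always a homomorphism. Each $X_w$ takes finitely many values.

Let $s(w)$ be the entropy $H(X_w)$. For a child $v$ of $w$ we have $H(X_v\mid X_w)=a(v)$, and hence $H(X_w\mid X_v)=b(v)$. It follows that $a(v)\le s(v)$ and $b(v)\ge0$. So $s$ is a profile, and $\kappa(w,w')=H(X_{w'}\mid X_w)$ for every step.

Let $\pi$ be a match in $\mathcal S$. For each root $x$, independently draw $Y_x$ with the law of $X_{\pi x}$. Along each edge $x\to y$, draw $Y_y$ from the law of $X_{\pi y}$ conditioned on $X_{\pi x}=Y_x$, using fresh randomness. Then each $Y_x$ has the law of $X_{\pi x}$, and for each edge, $(Y_x,Y_y)$ has the law of $(X_{\pi x},X_{\pi y})$. Hence $Y$ is always a match in $\mathcal I$. By the chain rule, $\mathsf{wt}_s(\pi)=H(Y)\le\log\#(q,\mathcal I)$. ∎

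**Lemma 2.** *If $s$ is a profile with values at most $M$, then $\mathcal K$ has a finite model $\mathcal J$ with $\#(q,\mathcal J)\le(M+2)^{C'}2^{\|s\|}$. Here $C'$ depends only on $q$ and the shape of $\mathcal K$.*

*Proof.* Give each node $w$ a label with three parts: its size $z(w)=2^{\lceil s(w)\rceil}$, its depth modulo 3, and its last axiom (or its name, if it is an individual). Nodes with equal labels have the same basic concepts.

Write $w\approx_0w'$ if the labels are equal. Write $w\approx_{j+1}w'$ if the labels are equal, the parents (if any) are $\approx_j$-equivalent, and $w\alpha\approx_jw'\alpha$ for all children $w\alpha$. Each relation refines the previous one. By induction on $j$, the number of $\approx_j$-classes is bounded by a polynomial in $M+2$ that depends only on $j$ and the shape. Below, a *class* is an $\approx_k$-class.

*The model.* For each class $D$ take a block of $z(D)$ elements, each with the concept names of the nodes in $D$. The block of an individual is that individual, and the role edges between individuals are those of $\mathcal S$.

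Call $(D,D')$ an *arc* if some $w\in D$ has a child $w\alpha\in D'$. The class $D'$ determines $\alpha$, and $m=m_\alpha\le z(D')$. For each arc, number the elements of both blocks from 0, and link element $i$ of the first block to the elements $im,\dots,im+m-1$ of the second, modulo $z(D')$. Each link carries the roles that hold between $w$ and $w\alpha$. This *round-robin* linking has out-degree $m$ and in-degree at most $\lceil z(D)m/z(D')\rceil$. Because of the depth labels, there are no loops or opposite arcs, so two elements share at most one link.

In the resulting interpretation $\mathcal J$, every basic concept of an element is a basic concept of the nodes in its class. So the axioms $B\sqsubseteq A$ and $B\sqsubseteq\neg B'$ hold, as they do in $\mathcal S$. The arcs satisfy the generating axioms, and role inclusions hold on each edge. Thus $\mathcal J$ is a model.

*Its matches.* A match in $\mathcal J$ induces a map $\rho$ from variables to classes. Fix a map $\rho$ that arises in this way. We lift it to a match $\pi$ in $\mathcal S$, such that $\pi x$ is $\approx_{k-j}$-equivalent to the nodes of $\rho x$ whenever $x$ is at distance $j$ from its root. For a root $x$, take any $\pi x\in\rho x$. For an edge $x\to y$, exactly one of three cases applies.

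1. Both classes consist of individuals. Let $\pi y$ be the individual in $\rho y$.
2. $(\rho x,\rho y)$ is an arc, with axiom $\alpha$. Let $\pi y=(\pi x)\alpha$.
3. $(\rho y,\rho x)$ is an arc. Let $\pi y$ be the parent of $\pi x$.

The definition of $\approx_{k-j}$ maintains the invariant. In particular, $\pi x$ and $\rho x$ have the same label for all $x$, so $\pi$ satisfies every atom of $q$.

We now count the matches that induce $\rho$. A root $x$ has at most $2\cdot2^{s(\pi x)}$ possible images. Along an edge $x\to y$, given the image of $x$, the variable $y$ has at most $1$, $2^{a(\pi y)}$, or $\lceil2\cdot2^{b(\pi x)}\rceil$ images in the three cases. Each of these is at most $3\cdot2^{\kappa(\pi x,\pi y)}$. So at most $3^k2^{\|s\|}$ matches induce $\rho$. The number of maps $\rho$ is polynomial in $M+2$, which gives the bound. ∎

**Proposition 3.** *Let $q$ be acyclic, and let $N\ge1$ bound the numbers in $\mathcal K$. Then*
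$$2^{\Lambda(q,\mathcal K)}\le\mathsf{certCard}(q,\mathcal K)\le2^{\Lambda(q,\mathcal K)}(2+\log N)^C,$$
*where $C$ depends only on $q$ and the shape of $\mathcal K$.*

*Proof.* The lower bound is Lemma 1. The function $a$ is itself a profile, so $\Lambda\le k\log N$ by (2). Take a profile $s$ with $\|s\|\le\Lambda+1$, and let $M=k\log N+1$. The function $\min(s,M)$ is again a profile. By (2), it agrees with $s$ on the image of every match, so it has the same weights. Apply Lemma 2 to it. ∎

### 4.2 The Growth Exponent

**Proposition 4.** *The growth exponent $\lambda$ exists for every CQ that has a match in the skeleton. If the CQ is acyclic, then $\lambda=\Lambda(q,\mathcal K_2)$ and*
$$n^\lambda\le\mathsf{certCard}(q,\mathcal K_n)\le n^\lambda(2+\log n)^{O(1)}.$$

*Proof.* Let $f(n)=\mathsf{certCard}(q,\mathcal K_n)$. This function is nondecreasing and at least 1. It is finite, since the construction in Lemma 2, applied to the profile $a$, gives a finite model.

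The direct product of a model of $\mathcal K_n$ and a model of $\mathcal K_{n'}$, with $(c,c)$ renamed to $c$, is a model of $\mathcal K_{nn'}$. Numbers of matches multiply under this product, so $f(nn')\le f(n)f(n')$. Hence $f(n)\le f(j)^{\lceil\log_jn\rceil}$ for every $j\ge2$, and $\log_nf(n)$ converges to $\inf_j\log_jf(j)$.

For acyclic $q$, the profiles and weights for $\mathcal K_n$ are those for $\mathcal K_2$ multiplied by $\log n$. The remaining claims follow from Proposition 3. ∎

**Proposition 5.** *(i) Fix an acyclic CQ $q$ and a shape. From the numbers of $\mathcal K$ in binary, with maximum $N$, one can compute in polynomial time an integer $\Lambda'$ such that*
$$4^{-k}\,2^{\Lambda'}\le\mathsf{certCard}(q,\mathcal K)\le2^{\Lambda'}(3+\log N)^C.$$
*(ii) Given an acyclic CQ, a scaled KB and a rational $\varepsilon>0$, one can compute the growth exponent within $\varepsilon$.*

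*Proof.* Let $\mathcal K'$ be $\mathcal K$ with its numbers rounded up to powers of 2. Let $\Lambda'$ be the least $\|s\|$ over the integer-valued profiles of $\mathcal K'$. If $s$ is a profile of $\mathcal K$, then $\lceil s\rceil$ is a profile of $\mathcal K'$, and each of the $k$ terms of a weight grows by at most 2. Therefore
$$\Lambda(q,\mathcal K')\le\Lambda'\le\Lambda(q,\mathcal K)+2k.$$
The bounds in (i) follow from Proposition 3, since every model of $\mathcal K'$ is a model of $\mathcal K$. For $\mathcal K=\mathcal K_{2^t}$ we get $t\lambda\le\Lambda'\le t\lambda+2k$, which gives (ii) for $t\ge2k/\varepsilon$. It remains to compute $\Lambda'$.

As in Proposition 3, it suffices to consider profiles with values in $\{0,\dots,M\}$, where now $M=k\lceil\log N\rceil$. The value $\|s\|$ is the sum of the corresponding values for the components of $q$. So we try all ways of assigning a bound in $\{0,\dots,M\}$ to each component, and test whether some profile meets these bounds.

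A *pattern* for an axiom $\alpha$ assigns values in $\{0,\dots,M\}$ to levels $0,\dots,k$ of the subtree rooted at a node $w\alpha$. An *initial pattern* does the same for the nodes of depth at most $k$ in $\mathcal S$. Within its domain, a pattern must satisfy the profile conditions, and every match of a component must meet its bound. Repeatedly delete any pattern that has a level-1 node $v$ such that no remaining pattern for the last axiom of $v$, placed at $v$, agrees with it on the overlap.

The restrictions of a profile that meets the bounds are never deleted. Conversely, if an initial pattern survives, then surviving patterns can be glued from the top down into a profile. This profile meets the bounds, because a match of a component lies within the initial pattern or within the pattern of its topmost node. The procedure is uniform in $q$ and the shape. When these are fixed, the number of patterns is polynomial in $M$. ∎

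## 5 Rationality and Irrationality

The exponent is rational when the program is essentially finite.

**Proposition 6.** *Let $q$ be acyclic. If $q$ is rooted, then $\lambda$ is an integer. If the skeleton is finite, then $\lambda$ is rational.*

*Proof.* In the first case, root each component at a variable that stands for a constant. Then a weight is a sum of terms $a(v)$ and $b(v)$. The profile of $\mathcal K_2$ with $b=0$ everywhere minimizes all weights at once, and makes them integers. In the second case, $\Lambda(q,\mathcal K_2)$ is the value of a finite linear program with integer coefficients. ∎

The example of Section 1 meets neither condition.

**Proposition 7.** *Let $\mathcal K_n$ have the TBox $\{A\sqsubseteq{\ge_{n^2}}P,\ \exists P^-\sqsubseteq{\ge_n}P\}$ and the ABox $\{A(c)\}$. Let $q()\leftarrow P(x,y),P(y,z),P(y',z)$. Then $\mathsf{certCard}(q,\mathcal K_n)=\Theta(n^{3+\varphi})$.*

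*Proof.* *Lower bound.* The skeleton is a $P$-chain $c=w_0,w_1,\dots$, and the matches are $(w_t,w_{t+1},w_{t+2},w_{t+1})$ for $t\ge0$. For a profile $s$ of $\mathcal K_2$, write $s_t=s(w_t)$ for $t\ge1$, so that $s_1=2$ and $s_t\le t+1$. With the convention $s_0=1$, which accounts for the larger out-degree of $c$, match $t$ has weight $3+s_t+s_{t+1}-s_{t+2}$. Since $1+\varphi=\varphi^2$, all terms $s_t$ with $t\ge2$ cancel in
$$\sum_{t\ge0}\varphi^{-t}(s_t+s_{t+1}-s_{t+2})=s_0+\varphi s_1=\varphi^3.$$
As $\sum_{t\ge0}\varphi^{-t}=\varphi^2$, some match has weight at least $3+\varphi$. By Proposition 4, the count is at least $n^{3+\varphi}$.

*Upper bound.* Now let $s_t=\varphi+(-1/\varphi)^{t+1}$. Then $s_0=1$, $s_1=2$ and $s_t+s_{t+1}-s_{t+2}=\varphi$. Also $1.38\le s_t\le2$ for $t\ge1$. Let $T=\lceil\log_\varphi\log n\rceil$, and take blocks $V_1,\dots,V_T$ of sizes $z_t=\lceil2^{1-t}n^{s_t}\rceil$. For large $n$, we have $T\ge4$ and $n\le z_t\le n^2$.

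Link $c$ to all of $V_1$. Link each $V_t$ with $t<T$ to $V_{t+1}$, and $V_T$ to itself, round-robin with out-degree $n$. This is a model, and the links from $V_t$ to $V_{t+1}$ have in-degree at most $2nz_t/z_{t+1}$. We count matches according to the image of $x$.

- For $x=c$, there are at most $n^3\cdot2nz_1/z_2=O(n^{3+\varphi})$.
- For $x\in V_t$ with $t\le T-3$, there are at most $z_tn^2\cdot2nz_{t+1}/z_{t+2}=O(2^{-t}n^{3+\varphi})$.
- For $t\ge T-2$, we have $|s_t-\varphi|\le\varphi/\log n$, so $z_t=\Theta(2^{-T}n^\varphi)$. Hence the in-degrees in $V_T$ are $O(n)$, and these three blocks contribute $O(n^{3+\varphi})$.

The total is $O(n^{3+\varphi})$. ∎

**Remark.** A fixed expression built from $n$ and constants with $+,-,\times,\min,\max$ is eventually a polynomial. So no such expression gives this count, even up to a constant factor. As we read it, the proof sketch of Proposition 1 of Calvanese et al. [2020a] expresses the count of this query as a minimum of polynomials in $n$ with natural coefficients. Such a minimum has an integer exponent, so that formula cannot be exact in general. The statement of their proposition treats $n$ as a constant and is not contradicted by the example.

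## 6 Transcendence and Undecidability

In Proposition 7, one backward step in the query imposed a linear recurrence on the profile. We first show that a single path query can impose a whole system of recurrences along the branches of a tree. We then use such systems to run weighted automata.

### 6.1 Window Systems

A *window system* consists of a finite directed multigraph with a start vertex $o$, and a list of $p\ge1$ *windows*. A window is a nonempty directed walk $E_1\cdots E_h$, with integer multiplicities $\mu_1,\dots,\mu_h\ge0$ and an integer offset $d$.

Let $U$ be the tree of finite directed walks from $o$. A *labelling* is a function $u:U\to\mathbb R$ that is bounded above and is 0 at the root. An *occurrence* of a window is a sequence $v_0,\dots,v_h$ in $U$ with $v_j=v_{j-1}E_j$. Its *score* is
$$d+u(v_0)+\sum_{j=1}^h\mu_j\bigl(u(v_{j-1})-u(v_j)\bigr).\tag{3}$$
Let $\mathsf{val}(u)$ be the supremum of the scores of all occurrences of all windows. The *value* of the system is $\theta=\inf_u\mathsf{val}(u)$.

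**Lemma 8.** *Suppose that every node of $U$ lies on an occurrence, and that $\theta=\mathsf{val}(u)$ for a labelling with $|u|\le\hat u$, where $\hat u$ is an integer. From the system and $\hat u$, one can compute a scaled $\textit{DL-Lite}_{pos}^{\mathcal N^-}$ KB with one assertion, a path query and an integer $r$ such that $\lambda=r+\theta$.*

*Proof.* *The query.* We use the edges of the graph as role names. To window $i$ we associate the word
$$W_i=E_1(E_1^-E_1)^{\mu_1}\cdots E_h(E_h^-E_h)^{\mu_h}.$$
Let $\ell_i$ be its length and $d_i$ the offset of the window. For $i<p$, add a fresh role name $G_i$, called a *bridge*, which leads from the last vertex of window $i$ to the first vertex of window $i+1$. Let $q$ be the path query of
$$W_1G_1W_2\cdots G_{p-1}W_p.$$
Each variable belongs to exactly one factor $W_i$.

*The KB.* Take a concept name $A_x$ for each vertex $x$. If $R$ leads from $x$ to $y$, we say that $R^-$ leads from $y$ to $x$. For every edge, bridge, or inverse of one, say $R$ leading from $x$ to $y$, the TBox contains
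$$A_x\sqsubseteq{\ge_{n^{e(R)}}}R,\qquad\exists R^-\sqsubseteq A_y.$$
It also contains $Z\sqsubseteq{\ge_{n^{L_0}}}J$ and $\exists J^-\sqsubseteq A_o$, for fresh $Z$ and $J$. The ABox is $\{Z(c)\}$.

*The exponents.* Put $\ell=\max_i\ell_i$, $\hat d=\max_i|d_i|$ and $\theta_0=-\hat u\ell-\hat d$. By (3), $\theta\ge\theta_0$. For each edge $E$ of the graph, set
$$e(E)=L:=3\hat u\ell+2\hat d,\qquad e(E^-)=0.$$

Let $\Delta_i$ be the sum of $e(R)$ over the letters $R$ to the right of $W_i$, plus the sum of $e(R^-)$ over the letters $R$ to its left. The difference $\Delta_i-\Delta_{i+1}$ is $e(G_i)-e(G_i^-)$ plus an integer that is already fixed. So we can choose nonnegative integer exponents for the bridges and their inverses such that, for one integer $r_0$,
$$\Delta_i+L\ell_i=r_0+d_i\qquad\text{for all }i.\tag{4}$$
Let $\hat e$ be the largest $e(R)$. Finally, choose an integer $L_0\ge2L$ such that $r:=L_0+r_0$ satisfies $r+\theta_0\ge k^2\hat e$.

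*The skeleton.* No match uses $c$. Every other node is in exactly one $A_x$, and has one child for each role leaving $x$. We divide these nodes into three kinds.

- The *core* consists of the child of $c$ and its descendants along non-inverted edges of the graph. We identify it with $U$.
- A node is *remote* if its path from $c$ uses a bridge or an inverse bridge.
- The remaining nodes are *side* nodes.

By Proposition 4, we must show that $\Lambda(q,\mathcal K_2)=r+\theta$.

*Lower bound.* Let $s$ be a profile with $\|s\|$ finite, and let $u'=s-L_0$ on the core. The profile conditions force $u'=0$ at the root of $U$.

An occurrence of window $i$ yields a match, in which $W_i$ zigzags along the occurrence and the rest of the query descends from its two ends. Root the query at the first variable of $W_i$. Edge $j$ of the occurrence is then traversed $\mu_j+1$ times downwards, at cost $L$, and $\mu_j$ times upwards, at cost $L+u'(v_{j-1})-u'(v_j)$. The rest of the query costs $\Delta_i$. By (4), the weight is $r$ plus the score of the occurrence under $u'$.

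Every core node lies in such a match, so $u'$ is bounded above by (2). Hence $u'$ is a labelling, and $\|s\|\ge r+\mathsf{val}(u')\ge r+\theta$.

*Upper bound.* Let $u$ be the labelling in the hypothesis. Put $s=L_0+u$ on the core and $s=L_0-L$ on side nodes. For a remote node, add up the exponents along its path, starting with the first bridge or inverse bridge, and let $s$ be the minimum of this sum and $k\hat e$.

This is a profile. The conditions are immediate for remote nodes and for the child of $c$. Every other core or side node has $a\le L\le s$. Its value $b$ is within $2\hat u$ of $L$ if its parent is in the core, and is $0$ or $L$ otherwise. So $b\ge0$, and moreover every step between non-remote nodes costs at most $L+2\hat u$.

A match that uses only remote nodes has weight at most $k^2\hat e\le r+\theta$, by (2). In any other match, some factor $W_i$ meets a non-remote node. Only bridges join remote and non-remote nodes, so all of $W_i$ is mapped to non-remote nodes. We root the query in $W_i$.

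If $i<p$, the step $G_i$ after $W_i$ goes down to a remote node $v$. The name $G_i$ does not occur again, so the rest of the query on that side stays in the subtree of $v$. On the levels that it reaches below $v$, the cap $k\hat e$ has no effect, and $b=0$. Thus each letter $R$ to the right of $W_i$ costs at most $e(R)$. The left side is symmetric, so the steps outside $W_i$ cost at most $\Delta_i$ in total. Two cases remain.

- If $W_i$ stays in the core, then each letter $E$ goes to a child and each letter $E^-$ goes to a parent. So $W_i$ zigzags along an occurrence, and the weight is at most $r+\mathsf{val}(u)=r+\theta$.
- If $W_i$ meets a side node, we take the root there. By (4), the weight is at most
$$L_0-L+\ell_i(L+2\hat u)+\Delta_i\le r+d_i-L+2\hat u\ell\le r+\theta_0.$$

Hence $\|s\|\le r+\theta$. ∎

### 6.2 Weighted Automata

An *integer weighted automaton* over a finite nonempty alphabet $\Sigma$ consists of vectors $y,f\in\mathbb Z^D$ and matrices $N_\sigma\in\mathbb Z^{D\times D}$ for $\sigma\in\Sigma$. Writing $\epsilon$ for the empty word, put $y_\epsilon=y$ and $y_{w\sigma}=N_\sigma y_w$. The automaton computes the function $g(w)=f^\top y_w$. For a sufficiently large integer $m$, its *discounted value* is
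$$V_m(g)=\sup_{\sigma_1\sigma_2\cdots\in\Sigma^\omega}\ \sum_{t\ge1}m^{-t}g(\sigma_1\cdots\sigma_t).$$

**Proposition 9.** *From an integer weighted automaton computing $g$, one can compute integers $m\ge2$ and $r$, a scaled $\textit{DL-Lite}_{pos}^{\mathcal N^-}$ KB with one assertion, and a path query, such that $\lambda=r+V_m(g)$.*

*Proof.* We build a window system of value $V=V_m(g)$ to which Lemma 8 applies.

*Positive matrices.* Let $\nu\ge1$ be an integer that bounds the sum of absolute values in every row of every $N_\sigma$. Put $Y=\|y\|_\infty$ and $G=\|f\|_1Y$. Then $\|y_w\|_\infty\le Y\nu^{|w|}$ and $|g(w)|\le G\nu^{|w|}$.

Index $2D$ coordinates by the pairs $(i,\delta)$ with $1\le i\le D$ and $\delta=\pm1$. For $x\in\mathbb R^D$, let $\bar x$ have the entries $\bar x[i,\delta]=\delta x[i]$. Define
$$M_\sigma[(i,\delta),(j,\delta')]=Q+\delta'\bigl(\delta N_\sigma[i,j]+(f^\top N_\sigma)[j]\bigr),$$
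where the integer $Q$ is so large that all entries are positive and $m:=DQ\ge2\nu$. With $\mathbf 1$ the all-ones vector, we have
$$M_\sigma\mathbf 1=2m\mathbf 1,\qquad M_\sigma\bar y_w=2\bar y_{w\sigma}+2g(w\sigma)\mathbf 1.\tag{5}$$
Since $m\ge2\nu$, the series defining $V$ converge absolutely, and $|V|\le G$.

*The system.* Number the coordinates $1,\dots,2D$. The graph consists of a path of length $2D$ from $o$ to a hub vertex and, for each $\sigma$, a cycle of length $2D$ through the hub. These are otherwise disjoint. The non-root nodes of $U$ then correspond to pairs $(w,i)$, where $w\in\Sigma^*$ lists the cycles entered and $i\in\{1,\dots,2D\}$ is the number of edges taken in the current path or cycle. A labelling gives vectors $u_w$, with $u_w[i]=u(w,i)$.

Given integers $c_0\ge1$ and $c_1,\dots,c_{h-1}\ge0$, the multiplicities $\mu_j=c_0+\dots+c_{j-1}-1$ turn the score (3) into
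$$d+\sum_{j<h}c_ju(v_j)-\Bigl(\sum_{j<h}c_j-1\Bigr)u(v_h).$$
We use this to define two families of windows.

- For each $i$, take the walk from the root to $(\epsilon,i)$. Its offset is $2\bar y[i]$. The root has coefficient 2, and the other coefficients are 0.
- For each $w$, $\sigma$ and $i$, take the walk from $(w,1)$ to $(w\sigma,i)$. Its offset is 0. Each node $(w,j)$ has coefficient $M_\sigma[i,j]$, and the other coefficients are 0.

The second family is finite, because the walk depends on $w$ only through its last letter, if any. The occurrences of the windows are exactly those just listed, and they cover $U$. For a real $\tau$, the condition $\mathsf{val}(u)\le\tau$ therefore says that
$$u_\epsilon\ge2\bar y-\tau\mathbf 1,\qquad(2m-1)u_{w\sigma}\ge M_\sigma u_w-\tau\mathbf 1\quad\text{for all }w,\sigma.\tag{6}$$

*The least solution.* Put $\rho=2/(2m-1)$ and $\beta=m\rho$. Then $\beta>1$ and $\rho\nu\le1$. Consider vectors of the form
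$$u_w=(\tau+\gamma_w)\mathbf 1+2\rho^{|w|}\bar y_w,\qquad\gamma_w\in\mathbb R.\tag{7}$$
By (5), for such vectors the inequalities (6) become
$$\gamma_\epsilon\ge-2\tau,\qquad\gamma_{w\sigma}\ge\beta\gamma_w+2\rho^{|w|+1}g(w\sigma).\tag{8}$$
Equality holds throughout (8), and hence throughout (6), for
$$\gamma^*_w=2\beta^{|w|}\bigl(F(w)-\tau\bigr),\qquad\text{where }F(\sigma_1\cdots\sigma_t)=\sum_{j=1}^tm^{-j}g(\sigma_1\cdots\sigma_j).$$
Let $u^*_w$ be the corresponding vectors. The matrices $M_\sigma$ are nonnegative, so by induction every solution of (6) satisfies $u_w\ge u^*_w$.

*The value is at least $V$.* If $\tau<V$, then $\gamma^*_w$ tends to infinity along the prefixes of some infinite word. The entries of $u^*_w$ have average $\tau+\gamma^*_w$. So no solution of (6) is bounded above, and $\theta\ge V$.

*The value $V$ is attained.* Let $\tau=V$. Extending $w$ to any infinite word shows that
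$$F(w)-V\le\sum_{t>|w|}G(\nu/m)^t\le G(\nu/m)^{|w|}.$$
Hence $\gamma^*_w\le2G(\rho\nu)^{|w|}\le2G$. To obtain a bound from below as well, put
$$\gamma_w=\max\bigl(\gamma^*_w,\,-2G(2m-1)\bigr).$$
These numbers still satisfy (8). If $\gamma_w=\gamma^*_w$, the right side of the second inequality is $\gamma^*_{w\sigma}$. Otherwise it is at most $-4Gm+2G=-2G(2m-1)$.

So (7) gives a labelling with $\mathsf{val}(u)\le V$ and $|u|\le\hat u:=G+4Gm+2Y$. Thus $\theta=V$, and Lemma 8 applies. ∎

We draw two consequences. Both use the standard fact that the functions computed by integer weighted automata include the indicator functions of regular languages, and are effectively closed under integer linear combinations and pointwise products [Berstel and Reutenauer, 2011]. They also include any integer quantity that each letter updates by an integer affine map.

**Corollary 10.** *Some path query has a transcendental growth exponent over a scaled $\textit{DL-Lite}_{pos}^{\mathcal N^-}$ KB with one assertion.*

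*Proof.* Let $\Sigma=\{0,1\}$, and let $|w|_1$ be the number of ones in $w$. Put $g(w)=1-2(|w|-2^{|w|_1})^2$ if $w$ ends in 1, and $g(w)=0$ otherwise. An integer weighted automaton computes $g$.

The infinite word with ones exactly at positions $2,4,8,\dots$ has only nonnegative terms, and its discounted sum is $\sum_{j\ge1}m^{-2^j}$. Consider a word that first differs from it at position $t$. There, $g$ is 0 instead of 1, or at most $-1$ instead of 0, so the word loses at least $m^{-t}$. Since $g\le1$, it gains at most $\sum_{j>t}m^{-j}\le m^{-t}$ afterwards. Hence $V_m(g)=\sum_{j\ge1}m^{-2^j}$. This number is transcendental for every integer $m\ge2$ [Kempner, 1916]. The claim follows from Proposition 9. ∎

**Corollary 11.** *Growth is $\Pi^0_1$-complete for acyclic CQs. It is already $\Pi^0_1$-hard for path queries over scaled $\textit{DL-Lite}_{pos}^{\mathcal N^-}$ KBs with one assertion. For these, it is also undecidable whether $\lambda$ is an integer.*

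*Proof.* By Proposition 5(ii), the condition $\lambda>r$ is semi-decidable.

For hardness, we use Post's correspondence problem, which is $\Sigma^0_1$-complete. Given morphisms $h_1,h_2:\Gamma^*\to\{1,2\}^*$, it asks whether they agree on some nonempty word. Let $\Sigma=\Gamma\cup\{\dashv\}$, and let both morphisms erase the new letter. Let $t_i(w)$ be the integer with ternary expansion $h_i(w)$. Then $t_1(w)=t_2(w)$ iff $h_1(w)=h_2(w)$.

Put $g(w)=1-(t_1(w)-t_2(w))^2$ for $w\in\Gamma^+{\dashv}$, and $g(w)=0$ otherwise. An integer weighted automaton for $g$ can be computed. Every infinite word has at most one prefix in $\Gamma^+{\dashv}$, and some have none. So $V_m(g)=0$ if the instance has no solution, and $0<V_m(g)<1$ if it has one. Proposition 9 gives $\lambda=r$ in the first case and $r<\lambda<r+1$ in the second. ∎

## 7 Conclusion and Perspectives

Table 1 collects the results. For a fixed acyclic query and a fixed shape, the order of magnitude of the certain count can be estimated efficiently from the statistics. Its exact growth rate can nevertheless encode an undecidable problem, already for path queries over positive TBoxes.

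| Queries | Scaled KBs | Growth exponent | Reference |
|---|---|---|---|
| all CQs | $\textit{DL-Lite}_{core}^{\mathcal{HN}^-}$ | exists | Prop. 4 |
| acyclic | $\textit{DL-Lite}_{core}^{\mathcal{HN}^-}$ | value of a linear program; computable to any precision | Props. 4, 5 |
| acyclic, rooted | $\textit{DL-Lite}_{core}^{\mathcal{HN}^-}$ | integer | Prop. 6 |
| acyclic | finite skeleton | rational | Prop. 6 |
| paths | $\textit{DL-Lite}_{pos}^{\mathcal N^-}$ | can be $3+\varphi$ or transcendental; Growth is $\Pi^0_1$-complete | Prop. 7, Cors. 10, 11 |

*Table 1: Summary of results, for queries with a nonzero certain count.*

We leave three questions open. The first is whether the exponent of a cyclic query can be computed to any precision, since both Lemma 1 and Lemma 2 rely on acyclicity. The second is whether the polylogarithmic factor in Proposition 3 is ever needed; it is not in Proposition 7. The third is whether an estimate as in Proposition 5 remains possible when the ABox grows together with the statistics.
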